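# The Optimal Perplexity of Differentially Private Next-Token Prediction from an Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

Private prediction protocols such as PMixED combine a public language model with $N$ models fine-tuned on disjoint private data. We ask how low a perplexity such a protocol can guarantee on a text, given the perplexities of the members on that text. For Rényi and zero-concentrated differential privacy (zCDP), we determine the answer, including its leading constant. It is an explicit recursion with one mollification step per member, taken from the weakest member to the strongest. One efficient protocol attains it up to lower-order terms for every ensemble and every adaptively chosen sequence of queries, and no protocol guarantees more. In particular, if every member gains $\ell$ nats over the public model, then $\rho$-zCDP forfeits $(\sqrt\ell-N\sqrt\rho)_+^2$ of them. A second protocol, which mixes the drifts of a hidden diffusion, attains this value within $\frac12\log^+(N^2\rho)+2$ nats for any number of queries and any vocabulary. It also shows that $N^2\rho$ nats is the sharp threshold for sampling faithfully from an ensemble whose members agree.

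## 1 Introduction

A language model served through an API reveals only its responses, so it suffices to make those responses differentially private. PMixED (Flemings et al., 2024a) does this with an ensemble. It pulls each member's next-token distribution into a Rényi ball around a public model, called an RD mollifier, and samples from the average. The protocol is then judged by its perplexity.

Such a measurement does not say how much of the loss in perplexity is unavoidable. The radius of the mollifier shrinks with the number of queries $T$, and this may be a cost of privacy or only of the design. Members also differ in how well they know a given text, and it is unclear how much each can contribute. We therefore ask:

*Given the perplexity of each member on a text, what is the lowest perplexity that a private protocol can guarantee on that text?*

We treat the protocol as a language model, which may keep state, and score it by the probability that it gives to the whole text. The *advantage* of a model is its log-likelihood minus that of the public model. Let $\ell_1\le\dots\le\ell_N$ be the positive parts of the members' advantages. Under $\rho$-zCDP, the answer is the last term $F_\rho=g_N$ of the recursion

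$$g_0=0,\qquad g_k=\ell_k-\Big(\sqrt{\ell_k-g_{k-1}}-\sqrt\rho\Big)_+^2 . \tag{1}$$

We call this recursion a *cascade*. It involves neither the length of the text nor the vocabulary.

We make four contributions. (1) We prove that no protocol guarantees an advantage above $F_\rho+\log4$ (Theorem 7.1). (2) We give an efficient protocol whose advantage is always at least $(1-\gamma)F_\rho-O_\rho(\gamma^{-1}\log^2(2NT))$, for any chosen $\gamma\in(0,1)$ (Theorem 5.2). (3) We obtain matching bounds for Rényi privacy of a single order $\alpha$, the definition used by PMixED. There, equally good members can pass on a fraction $1-(1-1/\alpha)^N$ of their advantage. (4) For equally good members under zCDP we remove all dependence on $T$, and for identical members we locate the threshold for sampling in total variation (Theorems 6.2, 6.3 and 7.2).

## 2 Related Works

Private prediction was formalized by Dwork and Feldman (2018). For language models, SubMix (Ginart et al., 2022) and AdaPMixED (Flemings et al., 2024b) mix an ensemble with a public model under data-dependent accounting, and Mirzadehsarcheshmeh and Khandani (2026) use PAC privacy. Our privacy guarantees hold in the worst case. PMixED builds on the mollifiers of Husain et al. (2020). We adopt its setting but not its privacy theorem, for a reason given in Appendix B.

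The leading methods with zCDP guarantees average clipped logits. Amin et al. (2024) fix a number of private tokens and skip others with the sparse vector technique. InvisibleInk (Vinod et al., 2025) clips the difference from the public logits. Romijnders et al. (2026) use a related product of experts. These methods charge a fixed amount per private token. Hot PATE (Cohen et al., 2023) transfers, under approximate privacy and up to constants, the probability of any token that enough members support. To our knowledge, no earlier work determines the optimal perplexity.

A single step of (1) is known as a bound on reconstruction attacks (Balle et al., 2022; Stock et al., 2022). With equal members, its iterate is the group privacy bound of Bun and Steinke (2016). Recursions that add one user at a time also give optimal partition selection (Desfontaines et al., 2022; Harrison and Manurangsi, 2026). What is new here is the recursion for unequal members and its attainability token by token.

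Our first protocol combines Bayesian mixing with rejection on sequence likelihood ratios, a device that Vyas et al. (2023) used for copyright protection. Our second uses stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022) and individual privacy budgets (Feldman and Zrnic, 2021). Golatkar et al. (2024) mixed public and private scores in image diffusion models.

## 3 Preliminaries

### 3.1 Transcripts and Advantage

A language model assigns to each context $x$ a strictly positive distribution $p(\cdot\mid x)$ on a finite vocabulary $V$. The public model is $p_0$ and the members are $p_1,\dots,p_N$.

A query algorithm chooses each $x_t$ after seeing the responses $y_1,\dots,y_{t-1}$. We fix its coins, so a transcript is a text $y\in V^T$. Ordinary generation is the case $x_t=y_{<t}$. Let $P_i$ be the law of $y$ when $p_i$ answers every query, and let $M$ be its law when the protocol answers.

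**Definition 3.1 (Advantage).** On a text $y$, put

$$L_i(t)=\sum_{s\le t}\log\frac{p_i(y_s\mid x_s)}{p_0(y_s\mid x_s)},\qquad L_i=L_i(T),\qquad G=\log\frac{M(y)}{P_0(y)} .$$

We call $L=(L_1,\dots,L_N)$ the *profile* of $y$, and $G$ the advantage of the protocol.

The protocol's perplexity $M(y)^{-1/T}$ is the public perplexity times $e^{-G/T}$. Logarithms are natural, and $x^+$ and $(x)_+$ denote $\max\{x,0\}$. We write $L_0=0$ and $L^*=\max_{0\le i\le N}L_i$.

### 3.2 Private Prediction

An ensemble has $N$ slots, each of which holds a model or is empty. Two ensembles are neighbors if one is obtained from the other by emptying a slot. Our protocols treat an empty slot as a copy of $p_0$.

**Definition 3.2 (Privacy).** Let $\epsilon:(1,\infty)\to[0,\infty]$. A protocol has *privacy curve* $\epsilon$ if, for every query algorithm, the transcript laws $M,M'$ of any two neighbors satisfy

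$$D_\alpha(M\|M')=\frac1{\alpha-1}\log\sum_y M(y)^\alpha M'(y)^{1-\alpha}\le\epsilon(\alpha)\quad\text{for all }\alpha>1 .$$

The curve $\epsilon(\alpha)=\rho\alpha$ defines $\rho$-zCDP. A curve that is finite at just one order defines $(\alpha,\epsilon)$-RDP. Randomized query algorithms are covered by convexity (Fact A.2).

Throughout, $\rho>0$ and

$$B=N^2\rho,\qquad K=(N+1)(T+1),\qquad f_b(z)=z-(\sqrt z-\sqrt b)_+^2 .$$

## 4 Reset Mixing: A Protocol for Optimal Perplexity

We first define the cascade for an arbitrary privacy curve. We then give a protocol whose likelihood tracks the cascade as the text grows.

### 4.1 Cascades of Mollifiers

**Definition 4.1 (Cascade).** For a curve $\epsilon$, let

$$S(\ell,g)=\min\Big\{\ell,\ \inf_{\alpha>1}\Big[\tfrac1\alpha\ell+\big(1-\tfrac1\alpha\big)\big(g+\epsilon(\alpha)\big)\Big]\Big\}.$$

Given $L\in\mathbb R^N$, sort the numbers $L_i^+$ as $\ell_1\le\dots\le\ell_N$. Put $g_0=0$, $g_k=S(\ell_k,g_{k-1})$ and $F(L)=g_N$.

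One step bounds how far a distribution in a mollifier around $P'$ can raise the probability of an event $E$. Indeed, if $D_\alpha(P\|P')\le\epsilon(\alpha)$ for all $\alpha$, then Fact A.1 gives

$$P'(E)\le e^{g-\ell}\quad\Longrightarrow\quad P(E)\le e^{S(\ell,g)-\ell}. \tag{2}$$

**Lemma 4.1.** The cascade has the following properties.

(a) $F$ is nondecreasing in each coordinate, and $0\le F(L)\le L^*$.

(b) $F(L')\le F(L)+\max_{0\le i\le N}(L_i'-L_i)$ for all $L,L'$.

(c) If $L'$ is $L$ with one coordinate replaced by $0$, then $F(L')\le F(L)\le S(L^*,F(L'))$.

*Proof.* The function $S$ is nondecreasing in both arguments. It satisfies $S(\ell+d,g+d)=S(\ell,g)+d$, and $g\le S(\ell,g)\le\ell$ whenever $g\le\ell$. Hence $0\le g_{k-1}\le g_k\le\ell_k$, and (a) follows by induction.

For (b), let $d\ge0$ be the maximum. Then $\ell_k'\le\ell_k+d$ for every $k$, so $g_k'\le g_k+d$ by induction.

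In (c), the first inequality holds because no positive part increases. The sorted lists satisfy $\ell_1'=0$ and $\ell_{k+1}'\ge\ell_k$. Thus $g_1'=0$ and $g_{k+1}'\ge g_k$, which gives $F(L')\ge g_{N-1}$. Finally, $F(L)=S(L^*,g_{N-1})$. ∎

For zCDP and $g\le\ell$, optimizing over $\alpha$ gives $S(\ell,g)=g+f_\rho(\ell-g)$. This is recursion (1), and we write $F_\rho$ for its value.

**Lemma 4.2.** The cascade takes the following values.

(a) If every $L_i$ equals $\ell\ge0$, then $F_\rho(L)=f_B(\ell)$.

(b) In general, $-B\le F_\rho(L)-2\sqrt\rho\sum_k\sqrt{\ell_k}\le0$.

(c) For $0<c\le1$, we have $F_{c\rho}(L)\ge cF_\rho(L)$.

(d) For $(\alpha,\epsilon)$-RDP, $\;0\le F(L)-\frac1\alpha\sum_k(1-\frac1\alpha)^{N-k}\ell_k\le(\alpha-1)\epsilon$.

*Proof.* In (a), each step lowers $\sqrt{\ell-g}$ by $\sqrt\rho$ until it reaches zero.

For (b), monotonicity and (a) give $\sqrt{\ell_k}-(k-1)\sqrt\rho\le\sqrt{\ell_k-g_{k-1}}\le\sqrt{\ell_k}$. Apply $2\sqrt{\rho z}-\rho\le f_\rho(z)\le2\sqrt{\rho z}$ to each increment and sum.

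For (c), monotonicity and scaling give $F_{c\rho}(L)\ge F_{c\rho}(cL)=cF_\rho(L)$.

For (d), the difference $g_k-\frac1\alpha\ell_k-(1-\frac1\alpha)g_{k-1}$ lies in $[0,(1-\frac1\alpha)\epsilon]$. Unroll this recursion. ∎

Thus, under zCDP, large advantages add through their square roots. At a single order, they add with geometrically decaying weights.

### 4.2 The Prediction Protocol

The function $P_0e^{F}$ is not a probability distribution, and the protocol cannot see future queries. Algorithm 1 runs a Bayesian mixture of the models and cuts its weight back whenever the weight exceeds the cascade.

> **Algorithm 1: Reset Mixing**
>
> **Input.** Models $p_0,\dots,p_N$, a number of queries $T$, and a curve defining $F$.
>
> 1. Draw $\tau$ uniformly from $\{0,\dots,T\}$. Set $w_i=1$ and $L_i=0$ for $i=0,\dots,N$.
> 2. For $t=1,\dots,\tau$:
>    - **Propose.** Draw $a$ from $\sum_iw_i\,p_i(\cdot\mid x_t)\big/\sum_iw_i$.
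>    - **Update.** Multiply each $w_i$ by $p_i(a\mid x_t)/p_0(a\mid x_t)$, and add the logarithm of this ratio to $L_i$. Let $m$ be the mean of $w_0,\dots,w_N$.
>    - **Reset or reject.** If $m>e^{F(L)}$, then with probability $e^{F(L)}/m$ set every $w_i$ to $e^{F(L)}$, and with the remaining probability discard $a$ and go to Step 3.
>    - **Respond** with $y_t=a$.
> 3. Answer every unanswered query with $p_0$.

Each query needs at most $N+1$ forward passes and one sort. Let $M^\circ$ be the transcript law of Algorithm 1, and write $F_t=F(L(t))$.

**Lemma 4.3.** For every text $y$,

$$\frac1K\sum_{t=0}^Te^{F_t}\ \le\ \frac{M^\circ(y)}{P_0(y)}\ \le\ \sum_{t=0}^Te^{F_t}.$$

*Proof.* Suppose that the first $t$ proposals are $y_1,\dots,y_t$ and that all are accepted. The weights after round $t$ are then determined by $y_{\le t}$. Let $W_t$ be their mean, with $W_0=1$.

By construction, $W_t\le e^{F_t}$. Let $s\le t$ be the last reset time, or $0$ if there was none. Then $w_i=\exp(F_s+L_i(t)-L_i(s))$, and by Lemma 4.1(b) the largest of these weights is at least $e^{F_t}$. Hence

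$$e^{F_t}/(N+1)\le W_t\le e^{F_t}.$$

In round $t$, the token $y_t$ is proposed with probability $p_0(y_t\mid x_t)\,m/W_{t-1}$ and accepted with probability $W_t/m$. So, given any value of $\tau\ge t$, the event in the first sentence has probability $P_0(y_{\le t})W_t$.

After that event, the protocol switches to $p_0$ if $\tau=t$ or if the next proposal is rejected. The probability of producing $y$ with exactly $t$ accepted proposals is therefore $c_tW_tP_0(y)$ for some $c_t\in[\frac1{T+1},1]$. Sum over $t$. ∎

## 5 Privacy Analysis

We first show that Algorithm 1 meets its curve up to a logarithmic term. We then remove that term by subsampling the entire run. Neither step composes over queries.

### 5.1 DP Guarantees for Reset Mixing

**Theorem 5.1.** Run Algorithm 1 with curve $\epsilon$. For neighboring ensembles, taken in either order, and all $\alpha>1$,

$$e^{(\alpha-1)D_\alpha(M^\circ\|M^{\circ\prime})}\le K^\alpha e^{(\alpha-1)\epsilon(\alpha)} .$$

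*Proof.* Let primes refer to the ensemble with the emptied slot. By Lemma 4.1(c),

$$F_t'\le F_t,\qquad \alpha F_t-(\alpha-1)F_t'\le L^*(t)+(\alpha-1)\epsilon(\alpha).$$

The first inequality and Lemma 4.3 give $M^{\circ\prime}\le KM^\circ$ pointwise, which settles one direction. For the other,

$$
\begin{aligned}
\sum_yM^\circ(y)^\alpha M^{\circ\prime}(y)^{1-\alpha}
&\le K^{\alpha-1}\,\mathbb E_{P_0}\Big[\Big(\sum_te^{F_t}\Big)^{\alpha}\Big(\sum_te^{F_t'}\Big)^{1-\alpha}\Big]\\
&\le K^{\alpha-1}\sum_t\mathbb E_{P_0}\,e^{\alpha F_t-(\alpha-1)F_t'}\\
&\le K^{\alpha-1}e^{(\alpha-1)\epsilon(\alpha)}\sum_{t=0}^T\sum_{i=0}^N\mathbb E_{P_0}\,e^{L_i(t)} .
\end{aligned}
$$

The first line uses Lemma 4.3 and the second uses subadditivity (Fact A.2). Each of the $K$ expectations in the last line equals one. ∎

### 5.2 DP Guarantees for Subsampled Reset Mixing

The subsampled protocol tosses one hidden coin. With probability $q$ it runs Algorithm 1, and otherwise it answers every query with $p_0$.

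**Theorem 5.2.** The following hold for every ensemble, query algorithm and text.

(a) Let $0<\gamma<1$. Use the cascade $F_{(1-\gamma)\rho}$ and $q=\kappa\exp(-\frac{\log^2K}{2\gamma\rho})$, where $\kappa=e^{-\rho}(1-e^{-\rho})$. The protocol is $\rho$-zCDP, and

$$G\ \ge\ (1-\gamma)F_\rho(L)-\frac{\log^2K}{2\gamma\rho}-\log K-\log\frac1\kappa .$$

(b) Let $\epsilon>0$. Use the cascade of $(\alpha,\epsilon)$-RDP and $q=(1-e^{-(\alpha-1)\epsilon})K^{-\alpha}$. The protocol is $(\alpha,\epsilon)$-RDP, and

$$G\ \ge\ F(L)-(\alpha+1)\log K-\log\frac1{1-e^{-(\alpha-1)\epsilon}} .$$

*Proof.* The term $t=T$ in Lemma 4.3 gives $G\ge F_T+\log(q/K)$. Together with Lemma 4.2(c), this proves both bounds on $G$.

By joint convexity and Theorem 5.1, neighboring transcript laws satisfy

$$e^{(\alpha-1)D_\alpha}\le1+qK^\alpha e^{(\alpha-1)\epsilon(\alpha)}, \tag{3}$$

where $\epsilon(\cdot)$ is the curve used inside Algorithm 1. In case (b), the right side equals $e^{(\alpha-1)\epsilon}$.

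In case (a), first let $\alpha\ge2$. The AM–GM inequality gives

$$\alpha\log K\le\gamma\rho\,\alpha(\alpha-1)+\frac{\alpha\log^2K}{4\gamma\rho(\alpha-1)}\le\gamma\rho\,\alpha(\alpha-1)+\frac{\log^2K}{2\gamma\rho}.$$

So the right side of (3) is at most $1+\kappa e^{\rho\alpha(\alpha-1)}$. This is at most $e^{\rho\alpha(\alpha-1)}$, because $\kappa\le1-e^{-\rho}$. At $\alpha=2$ it equals $e^\rho$, so for $1<\alpha<2$ we have $D_\alpha\le D_2\le\rho$. ∎

The coin costs little in log-likelihood, but a typical run never consults the ensemble. The next protocol needs no such coin.

## 6 Drift Mixing: A Protocol Without a Query Budget

We now reveal each token gradually to the members through a hidden Gaussian channel. PMixED's mixing formula is applied to the members' posteriors at every instant.

### 6.1 The Prediction Protocol

**Hidden paths.** Each query has a path $(X_s)_{s\ge0}$ in $\mathbb R^V$. Under the law $\mathbb P_i$, we draw $y_t\sim p_i(\cdot\mid x_t)$ and let $X_s$ be $s\,e_{y_t}$ plus a standard Brownian motion, where $e_a$ is the basis vector of token $a$. The response is recovered from $\lim_sX_s/s=e_{y_t}$. In its own filtration, $X$ has drift equal to the posterior

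$$v_i(s)=\operatorname{softmax}\big(\log p_i(\cdot\mid x_t)+X_s\big).$$

Up to time $s$ of query $t$, the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ is

$$R_i=e^{L_i(t-1)}\,\frac{\sum_ap_i(a\mid x_t)e^{X_s(a)}}{\sum_ap_0(a\mid x_t)e^{X_s(a)}},$$

which tends to $e^{L_i(t)}$ as $s\to\infty$.

Place the $T$ half-lines end to end and reindex them by $[0,T]$. Then $R_i$ is a continuous $\mathbb P_0$-martingale, bounded away from $0$ and $\infty$. We extend $L_i(\cdot)$ to all times as $\log R_i$. With $U_i=\int dR_i/R_i$,

$$L_i=U_i-A_i,\qquad A_i=\tfrac12\langle U_i\rangle=\tfrac12\int\|v_i-v_0\|^2\,ds .$$

**Mixing weights.** Fix a public target $\theta>0$. Member $i$ tracks a distance $z_i=\theta+1-L_i$ and a remaining budget $b_i$, which starts at $B$. Until $L_i$ first reaches $\theta$, set

$$\lambda_i=\min\{1,\sqrt{b_i/z_i}\},\qquad db_i=-\lambda_i^2\,dA_i . \tag{4}$$

Afterward, set $\lambda_i=0$. Before that time $z_i\ge1$, so $\lambda_i^2$ is Lipschitz in $b_i$ and at most $b_i$. Hence (4) has a unique adapted solution, and $b_i\ge Be^{-A_i}>0$. It follows that

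$$\int\lambda_i^2\,dA_i\le B . \tag{5}$$

As a function of the hidden paths, $\lambda_i$ involves no member other than $i$.

**Aggregation.** The protocol draws each path with unit noise and drift

$$\frac1N\sum_{i=1}^N\big(\lambda_iv_i+(1-\lambda_i)v_0\big),$$

and it releases only the limiting token. Formally, its path law $\mathbb M$ is defined by

$$\frac{d\mathbb M}{d\mathbb P_0}=Z=\mathcal E(U),\qquad U=\frac1N\sum_i\int\lambda_i\,dU_i,$$

where $\mathcal E(U)=\exp(U_T-\frac12\langle U\rangle_T)$. By (5) and Fact A.3, $\langle U\rangle\le2B$, and $\mathbb M$ is a probability law equivalent to $\mathbb P_0$ with the stated drift. Given the past, the law of the next path depends only on the current query and the members' states. This is therefore an interactive protocol, and it does not need to know $T$.

### 6.2 Privacy and Utility Guarantees

**Theorem 6.1.** Drift Mixing is $\rho$-zCDP for any number of queries.

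*Proof.* Emptying slot $j$ replaces $U$ by $U'=U-\Delta$, where $\Delta=\frac1N\int\lambda_j\,dU_j$. By (5), $\langle\Delta\rangle_T\le2B/N^2=2\rho$. Expanding the exponents gives

$$\mathcal E(U)^\alpha\,\mathcal E(U')^{1-\alpha}=\mathcal E(U'+\alpha\Delta)\exp\Big(\tfrac{\alpha(\alpha-1)}2\langle\Delta\rangle_T\Big).$$

The $\mathbb P_0$-expectation of this is at most $e^{\alpha(\alpha-1)\rho}$. The same computation applies with $U$ and $U'$ exchanged. The transcript is a function of the paths, so post-processing completes the proof. ∎

**Theorem 6.2.** For every ensemble, query algorithm and text, Drift Mixing has advantage

$$G\ \ge\ f_B(\theta)-\frac1N\sum_{i=1}^Nf_B\big((\theta-L_i)_+\big)-2-\tfrac12\log^+B .$$

*Proof.* Put $J_i=\int\lambda_i\,dU_i-\int\lambda_i^2\,dA_i$. Convexity of quadratic variation gives $\log Z\ge\frac1N\sum_iJ_i(T)$. We bound each term separately and drop the index $i$. Note that

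$$dJ=\lambda\,dL+\lambda(1-\lambda)\,dA .$$

Let $\phi(z,b)=f_b(z)$. It equals $z$ for $z\le b$ and $2\sqrt{zb}-b$ for $z\ge b$. Its gradient is locally Lipschitz on $(0,\infty)^2$, and with $\lambda=\min\{1,\sqrt{b/z}\}$,

$$\phi_z=\lambda,\qquad\phi_b=\frac1\lambda-1,\qquad\phi_{zz}\ge-\frac{\lambda^2}{2\sqrt{b\max\{z,b\}}}\quad(z\ne b).$$

The lower bound on $\phi_{zz}$ is continuous. We may therefore apply Itô's formula to smooth convolutions of $\phi$ on compact sets and pass to the limit. Let $\sigma$ be the first time that $L=\theta$, or $T$ if there is none. Using $dz=-dL$, $d\langle z\rangle=2\,dA$ and (4), we obtain on $[0,\sigma]$

$$d\phi(z,b)\ \ge\ -\lambda\,dL-\lambda(1-\lambda)\,dA+\frac{db}{2\sqrt{b\max\{z,b\}}} .$$

The first two terms equal $-dJ$. Since $z\ge1$ and $b$ decreases within $(0,B]$, the last term integrates to at least

$$-\int_0^B\frac{db}{2\sqrt{b\max\{1,b\}}}\ \ge\ -1-\tfrac12\log^+B .$$

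Consequently,

$$J(T)=J(\sigma)\ge f_B(\theta+1)-f_{b(\sigma)}(z(\sigma))-1-\tfrac12\log^+B .$$

Whether or not the target was reached, $z(\sigma)\le1+(\theta-L(T))_+$. The function $f_b(z)$ is nondecreasing in both variables and 1-Lipschitz in $z$. Thus $f_{b(\sigma)}(z(\sigma))\le1+f_B((\theta-L(T))_+)$.

Averaging over the members shows that $\log Z$ almost surely satisfies the claimed bound. That bound depends only on the text, and $e^G=\mathbb E_{\mathbb P_0}[Z\mid y]$. ∎

The members need not agree on any individual token for Theorem 6.2 to apply. When they do agree, we can also control the distribution of a typical run.

**Theorem 6.3.** Suppose that all members equal one model, with transcript law $P$ and advantage $L=\log(P/P_0)$. Let $r>0$ be such that $\theta=B-2\sqrt{Br}-1$ is positive. With this target,

$$\operatorname{TV}(M,P)\le P\big(L>B-2\sqrt{Br}-r-1\big)+2e^{-r}.$$

*Proof.* Write $\mathbb P,R,A,z,b,\lambda$ for the objects common to all members. By Girsanov's theorem, $H=L-A$ is a continuous $\mathbb P$-local martingale with $\langle H\rangle=2A$. Let $\zeta$ be the first time that $H=-2\sqrt{Br}$ or $L=\theta$, with $\zeta=\infty$ if neither occurs. Up to $\zeta$,

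$$B-A-z=2\sqrt{Br}+H\ge0 .$$

So up to $\zeta$ the solution of (4) is $\lambda=1$ and $b=B-A$, and $\langle H\rangle\le2B$. On the event $\zeta=\infty$ we have $Z=R(T)$. Hence $\operatorname{TV}(M,P)\le\mathbb P(\zeta<\infty)$.

By Fact A.3, $H$ reaches $-2\sqrt{Br}$ while $\langle H\rangle\le2B$ with probability at most $e^{-r}$. For the other way of stopping, Ville's inequality gives

$$\mathbb P\big(\sup L\ge\theta,\ L(T)\le\theta-r\big)\le e^{\theta-r}\,\mathbb P_0\big(\sup R\ge e^\theta\big)\le e^{-r}.$$

Adding $P(L(T)>\theta-r)$ finishes the proof. ∎

## 7 Optimality

The bounds in this section apply to all protocols, including those with unlimited computation and full access to the members.

### 7.1 Arbitrary Ensembles

**Theorem 7.1.** Let $p_0$ be uniform, let $x_t=y_{<t}$, and let $L\in\mathbb R^N$ satisfy $|V|^T\ge1+e^{L^*}$. For every protocol with privacy curve $\epsilon$, there are an ensemble and a text with profile exactly $L$ on which

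$$G\le F(L)+\log4 .$$

*Proof.* Each member will know a random set containing the text, and stronger members will know smaller sets. Relabel the slots so that $L_1\le\dots\le L_N$. Put

$$n=|V|^T,\qquad n_0=n-1,\qquad n_k=\lfloor n_0e^{-L_k^+}\rfloor\ge1,\qquad h_k=\log(n_0/n_k).$$

Then $0=h_0\le h_1\le\dots\le h_N$ and $h_k\le L_k^++\log2$.

Fix $E_0\subset V^T$ of size $n_0$, and let $E_k$ be a uniformly random subset of $E_{k-1}$ of size $n_k$. Let $P_k$ give probability $e^{L_k}/n$ to each text in $E_k$. This uses mass at most $n_0/n<1$, and we spread the rest uniformly outside $E_k$. The conditionals of $P_k$ define a language model. Every text in $E_N$ has profile $L$.

Let $Y_k$ be the output when only slots $1,\dots,k$ are filled, and let $g_k$ be the cascade of $(h_1,\dots,h_N)$. We claim that, averaged over the sets,

$$\Pr[Y_k\in E_k]\le e^{g_k-h_k}.$$

This is trivial for $k=0$. Given $E_1,\dots,E_{k-1}$, the output $Y_{k-1}$ is independent of $E_k$. So, by induction,

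$$\Pr[Y_{k-1}\in E_k]=\frac{n_k}{n_{k-1}}\Pr[Y_{k-1}\in E_{k-1}]\le e^{g_{k-1}-h_k}.$$

For fixed sets, $Y_k$ and $Y_{k-1}$ come from neighboring ensembles. Their joint laws with the sets therefore also have Rényi divergence at most $\epsilon(\alpha)$. Applying (2) proves the claim.

Hence some choice of sets has $M(E_N)\le e^{g_N-h_N}$, and some $y\in E_N$ has $M(y)\le e^{g_N}/n_0$. On this text, $G\le g_N+\log(n/n_0)\le g_N+\log2$. Lemma 4.1(b) gives $g_N\le F(L)+\log2$. ∎

Theorems 5.2 and 7.1 answer our question. For fixed privacy parameters, the best guaranteed advantage is $(1+o(1))F(L)$ whenever $F(L)/\log^2K\to\infty$.

### 7.2 Identical Members

For identical members, the limit applies to every pair of language models and to typical texts. We must now exclude a protocol that has the private model built in.

**Theorem 7.2.** Consider a $\rho$-zCDP protocol that follows $p_0$ when every slot is empty. Suppose that all members equal one model, with transcript law $P$ and advantage $L=\log(P/P_0)$. For every query algorithm and every $r>0$:

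(a) $\operatorname{TV}(M,P)\ge P\big(L\ge B+2\sqrt{Br}+r\big)-e^{-r}$.

(b) With $P$-probability at least $1-6e^{-r}$, we have $G\le f_B(L^+)+2\log(1+L^+)+r$.

*Proof.* For $h\ge0$, Markov's inequality gives $P_0(L\ge h)\le e^{-h}$. Fill the slots one at a time and apply (2) each time. By Lemma 4.2(a),

$$M(L\ge h)\le e^{f_B(h)-h}. \tag{6}$$

Taking $h=(\sqrt B+\sqrt r)^2$ proves (a).

For (b), note that $P(y)=e^{L-G}M(y)$ wherever $M(y)>0$. The texts that violate the bound and have $L<0$ therefore carry $P$-mass at most $e^{-r}$. For an integer $j\ge0$, those with $j\le L<j+1$ carry $P$-mass at most

$$e^{j+1-f_B(j)-r}(1+j)^{-2}M(L\ge j)\le e^{1-r}(1+j)^{-2},$$

by (6). The total is at most $(1+e\pi^2/6)e^{-r}\le6e^{-r}$. ∎

By Theorems 6.3 and 7.2(a), faithful sampling changes from possible to impossible when the advantage of a typical transcript crosses $B\pm O(\sqrt B)$.

### 7.3 Comparison with Baselines

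Consider a protocol that spends $\rho/T$ on each query and follows $p_0$ whenever all members agree with $p_0$. InvisibleInk at temperature one, without truncation, has this form. Fix a profile $L$, and let $T_0$ be the least integer with $|V|^{T_0}\ge1+e^{L^*}$. Apply Theorem 7.1 to the first $T_0$ queries, with members that are uniform afterward. By Lemma 4.2(b), the protocol guarantees at most

$$2N\sqrt{\rho L^*T_0/T}+\log4 .$$

This tends to $\log4$ as $T$ grows. In contrast, Theorem 6.2 guarantees $f_B(\theta)-2-\frac12\log^+B$ for every $T$, as long as each member gains at least $\theta$.

For scale, take $N=80$ and $\rho=1$. This implies the $(8,10^{-5})$-DP target of the PMixED experiments and gives $B=6400$. Suppose that each member gains an average of $0.4$ nats per token on a text of 16,000 tokens. With $\theta=6400$, Drift Mixing loses fewer than $6.4$ of these $6400$ nats.

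## 8 Conclusion

The best perplexity that a Rényi-private protocol can guarantee is given, to first order, by the cascade of its members' advantages. Under zCDP, equally good members pass on their first $N^2\rho$ nats almost in full, and beyond that point the transfer grows as a square root. The number of queries enters only through lower-order terms, and for equally good members it need not enter at all.

## 9 Limitations

We score a protocol by the probability of a whole transcript. For memoryless protocols such as PMixED, this equals the usual evaluation that feeds in true prefixes and discards the responses. For our stateful protocols the two evaluations differ, and we do not determine the optimum for the second.

A likelihood guarantee can rest on rare events. Subsampled Reset Mixing establishes the optimum but is not a useful sampler. For the same reason, our impossibility results do not extend to $(\epsilon,\delta)$-DP, which allows a protocol to ignore privacy with probability $\delta$. Theorem 6.3 does describe typical runs, but it assumes identical members.

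Drift Mixing is defined in continuous time and takes a public target. We have not analyzed its discretization, and we report no experiments.

## References

- K. Amin et al. 2024. Private prediction for large-scale synthetic text generation. arXiv:2407.12108.
- B. Balle, G. Cherubin, J. Hayes. 2022. Reconstructing training data with informed adversaries. *IEEE S&P*.
- M. Bun, T. Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- E. Cohen et al. 2023. Hot PATE: Private aggregation of distributions for diverse tasks. arXiv:2312.02132.
- D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. 2022. Differentially private partition selection. *PoPETs*.
- C. Dwork, V. Feldman. 2018. Privacy-preserving prediction. *COLT*.
- A. El Alaoui, A. Montanari. 2022. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- R. Eldan. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
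- V. Feldman, T. Zrnic. 2021. Individual privacy accounting via a Rényi filter. *NeurIPS*.
- J. Flemings, M. Razaviyayn, M. Annavaram. 2024a. Differentially private next-token prediction of large language models. arXiv:2403.15638.
- J. Flemings, M. Razaviyayn, M. Annavaram. 2024b. Adaptively private next-token prediction of large language models. arXiv:2410.02016.
- A. Ginart et al. 2022. SubMix: Practical private prediction for large-scale language models. arXiv:2201.00971.
- A. Golatkar et al. 2024. CPR: Retrieval augmented generation for copyright protection. *CVPR*.
- C. Harrison, P. Manurangsi. 2026. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167.
- H. Husain, B. Balle, Z. Cranko, R. Nock. 2020. Local differential privacy for sampling. *AISTATS*.
- I. Mironov. 2017. Rényi differential privacy. *CSF*.
- M. Mirzadehsarcheshmeh, A. K. Khandani. 2026. PAC-private autoregressive generation: Calibrating noise to ensemble disagreement. arXiv:2609.05676.
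- D. Revuz, M. Yor. 1999. *Continuous Martingales and Brownian Motion*. Springer.
- R. Romijnders et al. 2026. Private PoEtry: Private in-context learning via product of experts. arXiv:2602.05012.
- P. Stock, I. Shilov, I. Mironov, A. Sablayrolles. 2022. Defending against reconstruction attacks with Rényi differential privacy. arXiv:2202.07623.
- V. Vinod, K. Pillutla, A. Thakurta. 2025. InvisibleInk: High-utility and low-cost text generation with differential privacy. arXiv:2507.02974.
- N. Vyas, S. Kakade, B. Barak. 2023. On provable copyright protection for generative models. *ICML*.

## A Properties of Rényi Divergence and Martingales

**Fact A.1** (Mironov, 2017, Proposition 10). For every event $E$ and $\alpha>1$,
$$P(E)\le\big(e^{D_\alpha(P\|P')}P'(E)\big)^{1-1/\alpha}.$$

**Fact A.2.** For $\alpha>1$, the map $(u,v)\mapsto u^\alpha v^{1-\alpha}$ is convex and homogeneous of degree one, and hence subadditive. In particular, $e^{(\alpha-1)D_\alpha}$ is jointly convex. The divergence $D_\alpha$ is nondecreasing in $\alpha$ and does not increase under post-processing.

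**Fact A.3** (Revuz and Yor, 1999). Let $U,U_1,\dots,U_N,H$ be continuous local martingales that start at zero.

1. *Convexity.* $\langle\frac1N\sum_iU_i\rangle\le\frac1N\sum_i\langle U_i\rangle$.
2. *Exponentials.* $\mathbb E\,\mathcal E(U)\le1$, with equality if $\langle U\rangle_T$ is bounded.
3. *Girsanov.* If $\mathbb E\,\mathcal E(U)=1$, then $H-\langle H,U\rangle$ is a local martingale under the law with density $\mathcal E(U)$.
4. *Tails.* For $a,v>0$, $\Pr[\exists t:\ H_t\le-a,\ \langle H\rangle_t\le v]\le e^{-a^2/(2v)}$.
5. *Ville.* A nonnegative martingale that starts at one reaches level $c$ with probability at most $1/c$.

## B Averaging in a Single-Order Mollifier

Theorem 5.1 of Flemings et al. (2024a) bounds the order-$\alpha$ privacy loss of the unsubsampled average of mollified distributions. Its proof uses a triangle-like inequality that requires bounds at higher orders, which a single-order mollifier does not supply. The statement fails for every $N\ge2$ and every positive radius.

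Take two tokens, and give the first the probabilities

$$p_0=u,\qquad p_1=c\,u^{(\alpha-1)/\alpha},\qquad p_2=\dots=p_N=u^{\alpha/(\alpha-1)}/c .$$

As $u\to0$, we have $e^{(\alpha-1)D_\alpha(p_1\|p_0)}\to1+c^\alpha$ and $e^{(\alpha-1)D_\alpha(p_0\|p_2)}\to1+c^{\alpha-1}$. The two reverse divergences tend to zero. For small $c$ and then small $u$, every member therefore lies in the mollifier and is left unchanged. However, the averages $\bar p$ and $\bar p_{-1}$ with and without member 1 satisfy

$$e^{(\alpha-1)D_\alpha(\bar p\|\bar p_{-1})}\ge(p_1/N)^\alpha p_2^{1-\alpha}=\frac{c^{2\alpha-1}}{N^\alpha u}\longrightarrow\infty .$$

None of our proofs uses that theorem.
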